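# The Quantifier Cost of Characterizing the Statistical Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (COLT 2017) showed that the statistical query (SQ) complexity of every search problem is approximated by a dimension defined with a fixed number of quantifiers. The approximation loses a factor of about $R/\tau^2$, where $\tau$ is the tolerance and $R$ is the KL-radius of the input distributions. He left open whether some parameter captures SQ complexity precisely without deep alternation of quantifiers.

We give an unconditional negative answer for all parameters whose quantifiers range over objects of polynomial size. For deterministic algorithms on a domain $X$, the best factor achievable with $k\ge3$ quantifier blocks is $\Theta(1+R/(k\tau^2))$, provided that $R\ge1$ and $\tau\ge|X|^{-1/100}$. For randomized algorithms, no parameter with a bounded number of blocks separates problems solvable with $\mathrm{polylog}(1/\tau)$ queries from problems that need $\tilde\Omega(1/\tau^2)$ queries, even of polynomially smaller tolerance. Thus Feldman's characterization is optimal among such parameters up to polylogarithmic factors. As an application, for succinctly described problems, any polynomial improvement of its factor turns a question in $\Pi_3^p$ into a PSPACE-hard one.

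## 1 Introduction

A statistical query algorithm learns about an unknown distribution $D$ over $X$ by submitting functions $\phi:X\to[-1,1]$. For each one it receives the mean of $\phi$ up to an additive error $\tau$. The model is due to Kearns [Kea98].

Much of the model's value comes from the fact that its complexity can be read off a *dimension*: a short expression, with a few maxima and minima, that does not mention adaptive algorithms. In contrast, the definition of "solvable with $q$ queries" alternates between a query and an answer $q$ times. We determine how much accuracy must be given up to remove these alternations.

### 1.1 Prior work

Blum et al. [BFJ+94] characterized weak SQ learning under a fixed distribution up to polynomial factors. Their result was extended to strong learning [Sim07, Szö09, Fel12]. Feldman et al. [FGR+17] introduced dimensions that give lower bounds for general search problems.

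Feldman [Fel17] obtained a two-sided bound for all search problems. For many-vs-one decision problems his dimension is accurate up to constant factors. In general, his upper bound exceeds his lower bound by a factor $\tilde O(R/\tau^2)$, which comes from the multiplicative weights algorithm. In Section 1.2 of that work he asks whether a precise characterization can avoid deep alternation. Chen and Rakhlin [CR25] later defined a decision-estimation coefficient for SQ problems and showed that it is quantitatively equivalent to Feldman's dimension. We know of no earlier lower bound that applies to all possible dimensions.

The closest result that we know concerns decision trees. Loff and Milovanov [LM25] showed that computing decision tree depth exactly is PSPACE-hard given a circuit and $\mathsf{NC}^1$-hard given a truth table. Our setting requires an optimal approximation gap, arbitrary statistical queries, and randomized algorithms.

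### 1.2 Overview of results

**Characterizations:** Feldman's question is informal, so we first fix its meaning. We ask that the statement "the dimension is at most $q$" be expressible with $k$ blocks of quantifiers. Each block may name polynomially many distributions, queries and solutions. The innermost predicate may perform any computation, but it may check the validity of only polynomially many distribution–solution pairs. The statement must hold when $q$ queries suffice, and fail when $Aq$ queries of somewhat smaller tolerance do not. We call $A$ the *overhead*. Feldman's characterization takes this form with three blocks, once its probability measures are replaced by samples. Some limit on block size is necessary, since otherwise one block could name an entire algorithm.

**Deterministic algorithms:** We give a characterization with $k$ blocks and overhead $O(1+R/(k\tau^2))$ (Theorem 3.2). We then show that no characterization with $k$ blocks does better (Theorem 5.1). The lower bound holds for $1\le R\le\ln|X|$, for $|X|^{-1/100}\le\tau\le1/3$, and for any constant-factor loss in tolerance. In particular, constant overhead takes $\Theta(R/\tau^2)$ blocks.

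**Randomized algorithms:** We show that $k$ blocks of $s$ bits cannot separate the following two kinds of problems (Theorem 5.3):

- those solvable deterministically with $O(k\log^4s)$ queries of tolerance $\tau$;
- those needing $\Omega\big(\tau^{-2}/(\log s\cdot\log(1/\tau'))\big)$ randomized queries at every tolerance $\tau'\le1/2$.

For constant $k$ and polynomial $s$, this is an exponential gap in the number of queries. The ratio matches Feldman's overhead up to polylogarithmic factors.

**Techniques:** Both lower bounds start from a two-player game whose winner cannot be determined with $k$ blocks. The algorithm plays one side, and the input distribution stores the replies of the other. The difficulty is that a distribution can store only about $R/\tau^2$ independent replies that are readable at tolerance $\tau$, while the game has far more positions.

Against a deterministic algorithm, we store a reply only when the algorithm comes close to reading it. Against a randomized algorithm, all replies must be fixed in advance. There we use a game that is an interactive proof, and compute the replies by hashing, as in the Fiat–Shamir transform [FS86].

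### 1.3 Applications

**Optimization and VSTAT:** Our hard problems for randomized algorithms are linear optimizing search problems, one of the special classes treated in [Fel17]. The lower bound also covers the VSTAT oracle.

**Computing SQ complexity:** For problems described by circuits, approximation within a factor $\tilde O(\tau^{-2})$ is in $\Pi_3^p$. We show that approximation within $\tau^{-2+\alpha}$ is PSPACE-hard under randomized reductions for every constant $\alpha>0$ (Theorem 6.1).

## 2 Preliminaries

We write $D[\phi]=\mathbf E_{x\sim D}[\phi(x)]$ and use $\log$ for the logarithm to base 2.

### 2.1 Problems over distributions and statistical queries

A *frame* consists of a finite domain $X$, a finite set $\mathcal D$ of distributions over $X$, and a finite set $\mathcal F$ of solutions. Its KL-radius is
$$R=\min_P\max_{D\in\mathcal D}\mathrm{KL}(D\|P)\le\ln|X|.$$
A *search problem* $\mathcal Z$ on the frame assigns to each $D\in\mathcal D$ a nonempty set $\mathcal Z(D)\subseteq\mathcal F$ of valid solutions. We identify $\mathcal Z$ with its table in $\{0,1\}^{\mathcal D\times\mathcal F}$.

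Given $\phi:X\to[-1,1]$, the oracle $\mathrm{STAT}_D(\tau)$ returns any value within $\tau$ of $D[\phi]$. We assume $\tau\le1$. Let $\mathrm{QC}(\mathcal Z,\tau)$ be the least number of queries with which a deterministic algorithm solves $\mathcal Z$, for every $D\in\mathcal D$ and every valid oracle. Let $\mathrm{RQC}(\mathcal Z,\tau,\beta)$ be the analogue for randomized algorithms with success probability $\beta$.

### 2.2 Formulas and characterizations

**Definition 2.1.** A Boolean function $\Psi$ of a bit string $z$ is a *$(k,s)$-formula* if
$$\Psi(z)=Q_1y_1\cdots Q_ky_k\ \ \psi_{y_1,\dots,y_k}(z).$$
Here each $Q_i$ is $\exists$ or $\forall$, each $y_i$ ranges over $\{0,1\}^s$, and each $\psi_{y_1,\dots,y_k}$ is a decision tree of depth at most $s$.

A parameter defined by nested maxima and minima gives such a formula when it is compared with a threshold.

**Definition 2.2.** A *$k$-block characterization* of QC with overhead $A\ge1$ and tolerance loss $\lambda\ge1$ gives, for every frame, $\tau$ and $q\ge1$, a $(k,N^{O(1)})$-formula $\Psi$ such that
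$$\mathrm{QC}(\mathcal Z,\tau)\le q\ \Longrightarrow\ \Psi(\mathcal Z)\ \Longrightarrow\ \mathrm{QC}(\mathcal Z,\tau/\lambda)\le Aq .$$
Here $N=|X|+\log|\mathcal D|+\log|\mathcal F|+q+1/\tau$. For RQC we use success probability $2/3$ on the left and $1/3$ on the right.

The formula may depend arbitrarily on the frame, $\tau$ and $q$. So all norms, correlations and covering numbers of $\mathcal D$ are available to it for free.

## 3 Characterizations with few blocks

Let $G$ be the set of multiples of $1/\lceil4/\tau\rceil$ in $[-1,1]$, and call $\phi:X\to G$ a *grid query*. Let $\mathcal N$ be the set of distributions whose probabilities are multiples of $1/\lceil8|X|/\tau\rceil$. Every query is within $\tau/8$ of a grid query in $\ell_\infty$. Every distribution is within $\tau/8$ of $\mathcal N$ in $\ell_1$.

We use the multiplicative weights step of [HR10, Fel17] in the following form.

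**Lemma 3.1.** *There is a deterministic procedure with access to $\mathrm{STAT}_D(\tau/4)$, for $D\in\mathcal D$, that maintains a reference $D_0\in\mathcal N$. Given a grid query $\phi$, it makes one oracle call and does one of the following.*

- *It accepts, in which case $|D[\phi]-D_0[\phi]|\le7\tau/8$.*
- *It rejects, returns $v\in G$ with $|D[\phi]-v|\le7\tau/8$, and updates $D_0$.*

*It rejects at most $32R/\tau^2$ times.*

*Proof.* Keep a distribution $P$, initially the minimizer in the definition of $R$. Let $D_0\in\mathcal N$ be within $\tau/8$ of $P$. Accept if the oracle's answer $v'$ is within $5\tau/8$ of $D_0[\phi]$.

Otherwise, return the point of $G$ nearest to $v'$ and put $\psi=\mathrm{sign}(v'-D_0[\phi])\cdot\phi$. Then $D[\psi]-P[\psi]>\tau/4$. Replace $P$ by the distribution proportional to $Pe^{\tau\psi/4}$. Hoeffding's lemma gives $\ln P[e^{\tau\psi/4}]\le\tau P[\psi]/4+\tau^2/32$. So $\mathrm{KL}(D\|P)$ decreases by at least $\tau^2/32$. ∎

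### 3.1 Deterministic algorithms

Feldman's dimension answers all queries from one reference distribution. We allow the reference to be replaced a limited number of times.

**Theorem 3.2.** *For $k\ge3$ and $J=\lfloor(k-1)/2\rfloor$, QC has a $k$-block characterization with tolerance loss $4$ and overhead $1+32R/(J\tau^2)$.*

*Proof.* A *record* is a list of pairs $(\phi,v)$. A distribution $D$ *fits* it if $|D[\phi]-v|\le7\tau/8$ for every pair. Consider a game with at most $J$ phases, starting from the empty record.

In each phase Spoiler names $D_0\in\mathcal N$. Solver then names $f\in\mathcal F$ and a list of grid queries, such that the list and the record have total length at most $q$. Spoiler has two options.

- *Challenge with $D\in\mathcal D$.* The whole list is recorded with answers $D_0[\phi]$, and the game ends. Solver wins if $f\in\mathcal Z(D)$ or $D$ does not fit the record.
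- *Interrupt at one query with a value $v\in G$.* The earlier queries of the list are recorded with answers $D_0[\phi]$, and this query is recorded with answer $v$. The next phase begins. This option is not available in phase $J$.

"Solver has a winning strategy" is a $(2J+1,N^{O(1)})$-formula.

Suppose $\mathrm{QC}(\mathcal Z,\tau)\le q$. Solver runs the algorithm, cut off after $q$ queries, and rounds its queries to the grid. It supplies first the recorded answers and then answers from $D_0$. It names the resulting new queries and the output. If $D$ fits the final record, all answers are valid for $\mathrm{STAT}_D(\tau)$. So Solver wins.

Conversely, play a winning strategy against the procedure of Lemma 3.1, treating each rejection as an interruption. After a rejection in phase $J$, start a new game but keep the state of the procedure. When a whole list is accepted, the input distribution fits the resulting record, so $f$ is valid. Each game uses at most $q$ queries, and each abandoned game contains $J$ rejections. ∎

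### 3.2 Randomized algorithms

The next theorem is Feldman's characterization, restated to fit Definition 2.2.

**Theorem 3.3** ([Fel17]). *RQC has a $3$-block characterization with tolerance loss $4$ and overhead $O(T\log T)$, where $T=2+R/\tau^2$.*

*Proof.* A *run* is a solution together with a list of at most $q$ grid queries. It *separates* $D$ from $D_0$ if one of its queries has $|D[\phi]-D_0[\phi]|>7\tau/8$. The formula states the following. For every $D_0\in\mathcal N$ there are $O(1+\log|\mathcal D|)$ runs such that, for every $D\in\mathcal D$, at least a $0.6$ fraction of them separate $D$ from $D_0$ or have a solution valid for $D$.

Suppose $\mathrm{RQC}(\mathcal Z,\tau,2/3)\le q$. Round the algorithm's queries and answer them from $D_0$. For each $D$, the resulting run has the required property with probability at least $2/3$. Hoeffding's inequality and a union bound show that the formula holds.

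Conversely, assume the formula. Feed the queries of $O(\log T)$ random runs for the current $D_0$ to the procedure of Lemma 3.1. On a rejection, begin again with the new $D_0$. If there is no rejection, output the solution of a fresh random run.

There are $O(T)$ stages. So with probability at least $0.9$, we stop at a stage where less than a $0.1$ fraction of the runs separate $D$ from $D_0$. At such a stage the output is valid with probability at least $1/2$. ∎

## 4 Games that are hard for formulas

In an *$(r,M,B)$-game*, each of $r$ rounds consists of a move $m\in[M]$ and a reply $a\in[B]$. The nodes at depth $i$ are the sequences $(m_1,a_1,\dots,m_i,a_i)$. For an internal node $v$ and a move $m$, the *group* $(v,m)$ is the set of $B$ children $(v,m,a)$. A labeling $z$ assigns a bit to each leaf.

- A leaf is *winning* if its label is 1. An internal node is winning if one of its groups contains only winning nodes.
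- A leaf is *$\epsilon$-losing* if its label is 0. An internal node is $\epsilon$-losing if each of its groups contains at most $\epsilon B$ nodes that are not $\epsilon$-losing.

A labeling is winning, or $\epsilon$-losing, if the root is. These notions correspond to perfect completeness and round-by-round soundness [CCH+19] of an interactive proof.

Aiello, Goldwasser and Håstad [AGH90] proved that, relative to an oracle, interactive proofs are not contained in the polynomial hierarchy. We need a version of their result with small error in each round and explicit parameters, and we prove it directly.

**Lemma 4.1.** *Let $k,s\ge1$ and $j\ge2$ be integers, and let $0<\epsilon\le1$. Put*
$$w=ks+1,\qquad h=\lceil\log_jw\rceil,\qquad r=kh,\qquad p=\frac{(\epsilon/2)^j}{20(wh+3)^2}.$$
*Suppose $M,B\ge2$ and $\min\{pM,\epsilon B/6\}\ge r\ln(MB)+3$. Then every $(k,s)$-formula takes the same value on some winning labeling and some $\epsilon$-losing labeling of the $(r,M,B)$-game.*

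We generate labelings as follows. In a random *configuration* $\rho$, each group is independently *linked* with probability $p$. Each node of an unlinked group receives an independent bit, equal to 1 with probability $\epsilon/2$. Each node of a linked group copies the value of its parent. Thus $\rho$ and the value of the root determine all values.

The same process applies to a forest of such trees. It turns a function $g$ of the leaf values into a function $g_\rho$ of the root values. We prove a switching lemma [Hås86] for this process by Razborov's encoding method [Raz95].

**Lemma 4.2.** *Let $g$ be a DNF of width $w$ on the leaves of a forest of height $h$. For every integer $t\ge1$, the probability that $g_\rho$ has decision tree depth at least $t$ is at most $16^{-t}$.*

*Proof.* A group lies *above* a leaf if it contains the leaf or one of its ancestors. A leaf is *free* if all groups above it are linked. A free leaf copies its root. Every other leaf is a constant, determined by the lowest unlinked group above it.

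Given a partial assignment $\pi$ to the roots, call a term *live* if some extension of $\pi$ satisfies it. The following decision tree computes $g_\rho$. Take the first live term, and output 0 if there is none. Query all unassigned roots that have a free leaf in this term, and output 1 if there are none. Repeat.

Suppose this tree has a path with at least $t$ queries. Let $C_1,C_2,\dots$ be the terms that cause queries on this path. Let $Y_e$ be the set of roots queried for $C_e$, and let $\pi_e$ be the answers. Let $\sigma_e$ be an assignment to $Y_e$ that, together with $\pi_1,\dots,\pi_{e-1}$, satisfies $C_e$.

*Encoding.* Fix a root $x\in Y_e$ and consider the free leaves of $C_e$ below $x$. Let $n_i$ be the number of nodes at depth $i$ on the paths from $x$ to these leaves. Since $n_0=1$ and $n_h\le w\le j^h$, some $i\in[h]$ has $n_i\le jn_{i-1}$. Mark these $n_i$ nodes. They lie in at least $n_{i-1}\ge n_i/j$ groups, all of them linked.

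Let $\mathcal G$ be the set of groups obtained from all queried roots, and let $d=|\mathcal G|$. Then $d$ is at least the number of queried roots, so $d\ge t$. At most $jd$ nodes are marked.

Let $E(\rho)$ be the set of configurations that agree with $\rho$ outside $\mathcal G$, unlink all of $\mathcal G$, and give each marked node below $x\in Y_e$ the bit $\sigma_e(x)$. Then
$$\Pr[E(\rho)]\ \ge\ \Pr[\rho]\left(\frac{(1-p)(\epsilon/2)^j}{p}\right)^d\ \ge\ \Pr[\rho]\cdot\big(19(wh+3)^2\big)^d. \tag{1}$$

*Decoding.* We recover $\rho$ from any member of $E(\rho)$ and a short advice string, relinking one group at a time. In stage $e$ the decoder knows $\pi=\pi_1\cdots\pi_{e-1}$. It has already relinked all groups of $\mathcal G$ below $Y_1,\dots,Y_{e-1}$, and possibly others.

The term $C_e$ is live in the current configuration. To see this, note that in $\rho$ no group of $\mathcal G$ is below an unlinked group. So the leaves that are constant in $\rho$ keep their values. Free leaves below assigned roots are as in $\rho$. Under $\sigma_e$, a leaf of $C_e$ that is free in $\rho$ and lies below $x\in Y_e$ has value $\sigma_e(x)$, whether or not its group has been relinked.

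The decoder finds the first live term $C$ in the current configuration. There are two cases.

1. Some group of $\mathcal G$ that is still unlinked lies above a leaf of $C$. The advice names the position of this leaf in $C$ and the depth of the group. The decoder relinks the group and stays in stage $e$.
2. There is no such group. Then $C$ is also live in $\rho$. It is not later than $C_e$, so $C=C_e$. Every group of $\mathcal G$ below $Y_e$ lies above a leaf of $C_e$, and so has been relinked. The decoder computes $Y_e$ from $C$, reads $\pi_e$ from the advice, and moves to stage $e+1$.

The type of the next advice symbol tells the decoder which case holds. The advice has at most $2d$ symbols from an alphabet of size $wh+2$. Hence, for each $d$, a configuration belongs to at most $(wh+3)^{2d}$ of the sets $E(\rho)$. By (1), the probability in question is at most $\sum_{d\ge t}19^{-d}\le16^{-t}$. ∎

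*Proof of Lemma 4.1.* Reveal $\rho$ from the bottom, $h$ levels at a time. We maintain that every subformula obtained by fixing $y_1,\dots,y_i$ is a decision tree of depth at most $w$ in the values at depth $ih$. This holds for $i=k$.

Applying one quantifier to such trees gives a DNF of width $w$ or its negation. Apply Lemma 4.2 with $t=w$ in the first $k-1$ steps, and with $t=1$ in the last step. Except with probability $2^{ks}16^{-w}+1/16\le1/8$, the whole formula does not depend on the value of the root.

There are at most $(MB)^r$ internal nodes and at most $(MB)^r$ groups. A node has no linked group with probability at most $e^{-pM}$. An unlinked group receives more than $\epsilon B$ ones with probability at most $e^{-\epsilon B/6}$. Except with probability $2e^{-3}$, neither event occurs anywhere. In that case, by induction from the leaves, nodes of value 1 are winning and nodes of value 0 are $\epsilon$-losing.

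Fix a configuration with all these properties. The two values of the root give the required labelings. ∎

## 5 Lower bounds for search problems

In both constructions we map labelings $z$ to problems $\mathcal Z_z$ on a fixed frame. Each entry of the table of $\mathcal Z_z$ is a constant or a single bit of $z$. So a $(k,s)$-formula in $\mathcal Z_z$ is a $(k,s)$-formula in $z$, and Lemma 4.1 applies.

### 5.1 Deterministic algorithms

**Theorem 5.1.** *For every integer $c\ge1$ and every $\lambda\ge1$ there is $C$ such that the following holds for all large $n$. Let*
$$n^{-1/100}\le\tau\le1/3,\qquad 1\le R\le\ln n,\qquad 1\le k\le R/(C\tau^2).$$
*There are a frame with $|X|=n$ and KL-radius at most $R$, and an integer $q$ with $N\le2n$, such that every $(k,n^c)$-formula takes the same value on two problems satisfying*
$$\mathrm{QC}(\mathcal Z^1,\tau)\le q,\qquad \mathrm{QC}(\mathcal Z^0,\tau/\lambda)>q\cdot\frac{R}{Ck\tau^2}.$$

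We store a small set $S$ by biasing the signs indexed by $S$. The next lemma, proved in Appendix A, does this on a small domain. Write $\chi_J=\prod_{i\in J}\chi_i$.

**Lemma 5.2.** *Let $I$ be a finite set with $|I|\ge2$, let $T\ge1$, and let $\gamma,\eta\in(0,1]$. Suppose $n\ge C_0e^{4\gamma^2T}\eta^{-6}T\ln|I|$, where $C_0$ is an absolute constant. Then there are functions $\chi_i:[n]\to\{\pm1\}$ for $i\in I$, and distributions $D_S$ on $[n]$ for $S\subseteq I$ with $|S|\le T$, such that:*

1. *$|D_S[\chi_i]-\gamma|\le\eta$ for $i\in S$.*
2. *$|D_S[\chi_J]|\le\eta$ whenever $J\cap S=\emptyset$ and $1\le|J|\le4$.*
3. *$|D_{S\cup\{i\}}[\phi]-D_S[\phi]-\gamma D_S[\phi\chi_i]|\le\eta$ for $|S|<T$, $i\notin S$ and every query $\phi$.*
4. *The KL-divergence of $D_S$ from the uniform distribution is at most $\gamma^2T+\eta$.*

We also use the usual correlation bound (cf. [Szö09]). If $\eta\le\delta^2/2$, then for every query $\phi$,
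$$\#\{J:\ J\cap S=\emptyset,\ 1\le|J|\le2,\ |D_S[\phi\chi_J]|>\delta\}<2/\delta^2. \tag{2}$$
Indeed, given $K\ge1$ such sets, suitable signs and Cauchy–Schwarz give $K\delta<D_S[\phi\sum_J\pm\chi_J]\le\sqrt{K+K^2\eta}$.

*Proof of Theorem 5.1.* Set
$$\gamma=3\tau,\qquad T=\Big\lfloor\frac{R}{100\gamma^2}\Big\rfloor,\qquad \theta=\frac1{12\lambda},\qquad \delta=\frac{\theta}{T^2},\qquad \eta=\frac{\gamma\delta^2}2 .$$
For large $C$ we have $T\ge2$ and $k\le T\le n^{0.02+o(1)}$.

Use Lemma 4.1 with $s=n^c$, $\epsilon=1/4$, $j=\lceil n^{1/8}\rceil$, $M=16^j$ and $B=\lceil n^{1/4}\rceil$. Then $h=O(c)$, $pM=2^j/\mathrm{poly}(n)$ and $r\ln(MB)\le n^{0.145+o(1)}$. So its hypothesis holds.

Let $I$ be the set of non-root nodes. The domain size required by Lemma 5.2 is at most $n^{0.04+0.54+0.02+0.145+o(1)}<n$. Take $\mathcal D=\{D_S:|S|\le T\}$. These distributions are distinct by properties 1 and 2, and their KL-radius is at most $R$.

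The solutions are the leaves and the groups. On input $D_S$:

- a leaf $v$ is valid if $v\in S$ and $z_v=1$;
- a group $(v,m)$ is valid if it is disjoint from $S$, and $v$ is the root or belongs to $S$.

Since $M>T$, some group of the root is always valid. Put $q=rB$. Then $N\le2n$.

**Winning labelings.** The answer to the query $\chi_i$ exceeds $3\tau/2$ exactly when $i\in S$. Start at the root, choose a winning move, and test the $B$ nodes of its group. If none is in $S$, output the group. Otherwise continue from one that is. On reaching a leaf, output it. This takes at most $q$ queries.

**Losing labelings.** Let $z$ be $1/4$-losing, and fix a deterministic algorithm with at most $q'=\lfloor(T-1)B\theta^2/8\rfloor$ queries. We grow a random set $S$, starting from the empty set. Call a group $(v,m)$ *open* if $v$ is $1/4$-losing and the group is disjoint from $S$.

Given a query $\phi$, answer $D_S[\phi]$. Declare every $i\notin S$ with $|D_S[\phi\chi_i]|>\theta$ to be *exposed* from now on. Then *fill* each open group that has at least $B/4$ exposed nodes. To fill a group, add to $S$ a uniformly random node among its unexposed $1/4$-losing nodes. If the algorithm finally outputs an open group, fill that group too.

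By (2), one query exposes fewer than $2/\theta^2\le B/4$ nodes. So a group has fewer than $B/2$ exposed nodes when it is filled, and at least $B/4$ choices remain. The number of fills is at most $1+8q'/(B\theta^2)\le T$.

The output is invalid for the final set $S$. Every node of $S$ is $1/4$-losing, so no leaf is valid. A valid group would have to be open, and the output group is not.

It remains to show that, with positive probability, all answers are valid for the final distribution. Each group is filled at most once, and a fill selects a given node with conditional probability at most $4/B$. Hence, given any history, two specified nodes outside $S$ are both added later with probability at most $16/B^2$.

Fix a query $\phi$, asked when the set was $S_0$. Let $i_1,\dots,i_m$ be the nodes added afterwards, and let $S_t=S_0\cup\{i_1,\dots,i_t\}$. Telescoping twice with property 3 gives
$$D_{S_m}[\phi]-D_{S_0}[\phi]=\gamma\sum_tD_{S_0}[\phi\chi_{i_t}]+\gamma^2\sum_{u<t}D_{S_{u-1}}[\phi\chi_{i_u}\chi_{i_t}]\ \pm\ 2T^2\eta. \tag{3}$$
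Consider two bad events:

- two terms of the first sum exceed $\delta$ in absolute value;
- some term of the second sum exceeds $\delta$ in absolute value.

By (2), the first requires that one of at most $4/\delta^4$ pairs, determined by $S_0$, be added later. For each $u$, the second requires that one of at most $2/\delta^2$ pairs, determined by $S_{u-1}$, be added later. So their total probability is at most
$$\Big(\frac4{\delta^4}+\frac{2T}{\delta^2}\Big)\frac{16}{B^2}\le\frac{96}{\delta^4B^2}.$$
Summing over the $q'\le TB$ queries gives $96T^9/(\theta^4B)=o(1)$.

Fix an outcome with no bad event. Every term of the first sum in (3) is at most $\theta$ in absolute value, because exposed nodes are never added. Therefore
$$|D_{S_m}[\phi]-D_{S_0}[\phi]|\le\gamma(\theta+T\delta)+\gamma^2T^2\delta+2T^2\eta\le4\gamma\theta=\tau/\lambda .$$
Thus $\mathrm{QC}(\mathcal Z_z,\tau/\lambda)>q'$. Finally, $q'/q=\Omega_{c,\lambda}(R/(k\tau^2))$. ∎

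### 5.2 Randomized algorithms

The problems above are easy for randomized algorithms, since a random group of the root is almost surely valid. We need a different construction.

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds. Let $\tau\le1/2$, $s\ge1/\tau$ and $1\le k\le1/(C\tau^2\log^4s)$. There is a frame with $|X|,\log|\mathcal D|,\log|\mathcal F|=O(\tau^{-2})$ on which every $(k,s)$-formula takes the same value on two problems satisfying*
$$\mathrm{QC}(\mathcal Z^1,\tau)\le Ck\log^4s,\qquad \mathrm{RQC}(\mathcal Z^0,\tau',1/3)\ge\frac1{C\tau^2\log s\,\log(1/\tau')}\quad\text{for all }\tau'\in(0,1/2].$$

On this frame $R=O(\log(1/\tau))$. So every $k$-block characterization of RQC with tolerance loss $\mathrm{poly}(1/\tau)$ has overhead $\tilde\Omega(1/(k\tau^2))$ there. For constant $k$ this matches Theorem 3.3 up to polylogarithmic factors.

The theorem follows from a general embedding of games.

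**Lemma 5.4.** *There is an absolute constant $C$ such that the following holds. Let $\tau\le1/2$, $B=2^\kappa\ge100\tau^{-4}$, $\epsilon=\tau^2/100$ and $r\kappa^3\le1/(C\tau^2)$. There is a map $z\mapsto\mathcal Z_z$ from labelings of the $(r,B,B)$-game to problems on a frame with $|X|,\log|\mathcal D|,\log|\mathcal F|=O(\tau^{-2})$. Each table entry is a constant or a bit of $z$, and:*

1. *If $z$ is winning, then $\mathrm{QC}(\mathcal Z_z,\tau)\le Cr\kappa^3$.*
2. *If $z$ is $\epsilon$-losing, then $\mathrm{RQC}(\mathcal Z_z,\tau',1/3)\ge1/(C\tau^2\kappa\log(1/\tau'))$ for all $\tau'\in(0,1/2]$.*

*Proof of Theorem 5.3.* Use Lemma 4.1 with $j=2$ and $\epsilon=\tau^2/100$. Since $k\le s^2$, we have $r=O(k\log s)$ and $1/p=s^{O(1)}$. So $M=B=2^\kappa$ satisfies the hypotheses of both lemmas for a suitable $\kappa=\Theta(\log s)$. ∎

We prove Lemma 5.4 by passing from decision trees to communication, and then to statistical queries. Let $T$ be the largest power of 4 that is less than $1/(4\tau^2)$. For a large integer constant $c_1$, put
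$$b=c_1\kappa,\qquad L=\lfloor T/(b\kappa)\rfloor,\qquad \ell=7\kappa .$$
For large $C$ we have $r\ell\le L/32$.

**A decision tree problem:** Identify replies with strings in $\{0,1\}^\kappa$. The input is an array $\omega$ of $L$ cells, each holding $\kappa$ bits. A *key* is a triple $(i,a,m)$ consisting of a round, a reply and a move. There are at most $2^{3\kappa}$ keys.

Assign to each key $u$ a set $\Gamma(u)$ of $\ell$ cells so that:

- (a) any set of at most $L/16$ cells contains at least half of $\Gamma(u)$ for at most $L$ keys $u$;
- (b) $|\Gamma(u)\cap\Gamma(u')|\le\ell/2$ for $u\ne u'$.

A fixed set of at most $L/16$ cells contains at least half of a random $\Gamma(u)$ with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. So independent random sets violate (a) or (b) with probability at most $2^L2^{(3\kappa-\ell)L}+2^{6\kappa-\ell}\le2^{1-\kappa}$.

As in Siegel's hash functions [Sie04], let $H(u)$ be the XOR of the cells in $\Gamma(u)$. The keys of a node $(m_1,a_1,\dots,m_i,a_i)$ are $(t,a_{t-1},m_t)$ for $t\le i$, where $a_0=0^\kappa$. The node is *legal* if $a_t=H(t,a_{t-1},m_t)$ for all $t\le i$.

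The problem $\mathcal S_z$ asks for either a legal leaf with label 1, or an array that agrees with $\omega$ in at least half of the cells. Our analysis adapts the one for Fiat–Shamir with chained hashing [BCS16] to hash values that share cells.

**Lemma 5.5.** *If $z$ is $\epsilon$-losing, an algorithm reading at most $L/32$ cells solves $\mathcal S_z$ on a uniform $\omega$ with probability at most $1/10$.*

*Proof.* We may assume that the algorithm is deterministic and never reads a cell twice. An output array must be correct on at least $L/3$ unread cells. By Markov's inequality this has probability at most $3/B$.

If the output is a leaf, let the algorithm also read all cells of its keys. It still reads at most $L/16$ cells.

A key $u$ *completes* when the last cell of $\Gamma(u)$ is read. A pair of distinct keys completes when the last cell of $\Gamma(u)\triangle\Gamma(u')$ is read. By (b), at least half of the cells of both keys have been read by then. So by (a), at most $L$ keys and $L^2$ pairs complete in any execution.

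Condition on the first $t-1$ values read. This determines the next cell, and hence which keys and pairs complete at time $t$. For each of them, $H(u)$ or $H(u)\oplus H(u')$, respectively, is uniform.

Suppose $u=(i,a,m)$ completes at time $t$. A *history* of $u$ is a legal node at depth $i-1$ with $a_{i-1}=a$, all of whose keys completed before time $t$. The histories are also determined by the first $t-1$ values. Consider three events.

1. A completing pair has $H(u)=H(u')$. This has probability at most $L^2/B$.
2. For a key $u$ completing at time $t$, the value $H(u)$ is the middle entry of a key that has completed by time $t$. This has probability at most $L^2/B$.
3. A completing key $u=(i,a,m)$ has a unique history $v$, the node $v$ is $\epsilon$-losing, and $(v,m,H(u))$ is not. This has probability at most $\epsilon L$.

Suppose none of them occurs, and the output is a legal leaf with keys $u_1,\dots,u_r$. Since event 2 fails, $u_i$ completes strictly before $u_{i+1}$. So the ancestor of the leaf at depth $i-1$ is a history of $u_i$.

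This history is unique. The last keys of two histories have the same hash value, so they are equal because event 1 fails. This determines the last move and the preceding reply, and we continue backwards.

Since event 3 fails and the root is $\epsilon$-losing, every node on the path is $\epsilon$-losing. So the leaf has label 0. The total success probability is at most $3/B+2L^2/B+\epsilon L\le1/10$. ∎

**A communication problem:** We use the following case of the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. Let $\mathrm{IP}_b$ be inner product modulo 2 on $b$ bits; its discrepancy is at most $2^{-b/2}$. Let $R^{\rm dt}_\varepsilon$ and $R^{\rm cc}_\varepsilon$ denote randomized decision tree complexity and public-coin communication complexity with error $\varepsilon$.

**Theorem 5.6** ([CFK+21, Theorem 1.2]). *There is a constant $c$ such that, for every search problem $\mathcal S$ on $m$ bits, every $b\ge c\log m$ and every $\varepsilon>0$,*
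$$R^{\rm cc}_\varepsilon(\mathcal S\circ\mathrm{IP}_b^m)=\Omega\big((R^{\rm dt}_{\varepsilon'}(\mathcal S)-O(1))\cdot b\big),\qquad\text{where }\varepsilon'=\varepsilon+2^{-b/16}.$$

Give Alice and Bob $b\kappa L\le T$ bits each, so that each bit of $\omega$ is the inner product of two blocks of $b$ bits. By Lemma 5.5 and Theorem 5.6, if $z$ is $\epsilon$-losing, solving $\mathcal S_z$ with probability $1/3$ takes $\Omega(Lb)=\Omega(T/\kappa)$ bits of communication.

**A problem over distributions:** It remains to make each of these input bits readable by one statistical query.

*Proof of Lemma 5.4.* On the set $\{0,1\}^{\log T}\times\{\pm1\}$, define $\chi_i(\alpha,\sigma)=\sigma(-1)^{\langle i,\alpha\rangle}$ for $i\in\{0,1\}^{\log T}$. These $T$ functions are orthonormal, and any product of an odd number of them has mean zero. So for $x\in\{\pm1\}^T$,
$$\frac12\Big(1+\frac1{\sqrt T}\sum_ix_i\chi_i\Big)^2$$
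is the density, relative to the uniform distribution, of a distribution $P_x$ with $P_x[\chi_i]=x_i/\sqrt T$.

Write the inputs of Alice and Bob as sign vectors $x,y$, padded to length $T$, and let $\xi=(x,y)$. Let $X$ consist of two copies of the set above. Let $D_\xi$ be the equal mixture of $P_x$ on the first copy and $P_y$ on the second. Extending the functions on each copy by zero gives $2T$ queries with $D_\xi[\chi_i]=\xi_i/(2\sqrt T)$. Since $1/(2\sqrt T)>\tau$, one query reveals $\xi_i$.

Put $q_0=2b\kappa r\ell=O(r\kappa^3)$. There are two kinds of solutions.

- A *guess* assigns values to all coordinates of $\xi$ other than the padding. It is always feasible.
- A *certificate* consists of a leaf $v$ and an assignment, under which $v$ is legal, to the at most $q_0$ coordinates that encode the cells of its keys. It is feasible if $z_v=1$.

Let $\mathrm{err}(f,\xi)$ be the fraction of the coordinates assigned by $f$ on which it differs from $\xi$. A solution $f$ is valid for $D_\xi$ if it is feasible and $\mathrm{err}(f,\xi)\le1/(2q_0)$. The size bounds and the claim about table entries follow directly.

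If $z$ is winning, follow a winning strategy and compute each reply by reading $\ell$ cells. This gives a valid certificate after at most $q_0$ queries.

Now let $z$ be $\epsilon$-losing. A valid certificate has no wrong coordinate. A valid guess has at most $2b\kappa L/(2q_0)\le L/2$ wrong coordinates, and so gives at least half of the cells correctly. Either one solves $\mathcal S_z$.

For any query $\phi$, the value $D_\xi[\phi]$ is the sum of a number in $[-1/2,1/2]$ known to Alice and one known to Bob. By rounding these numbers, they can answer the query within $\tau'$ using $O(\log(1/\tau'))$ bits. The communication lower bound now gives part 2. ∎

## 6 Applications

### 6.1 Linear optimizing search and VSTAT

Let $f$ be a solution in the proof of Lemma 5.4, assigning signs $f_i$ to $|f|$ coordinates. Define its cost function by
$$\phi_f=\frac12-\frac1{2|f|}\sum_if_i\chi_i,\qquad\text{so that}\qquad D_\xi[\phi_f]=\frac12-\frac{1-2\,\mathrm{err}(f,\xi)}{4\sqrt T}.$$
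The correct guess is always feasible. So $\mathcal Z_z$ is exactly the problem of minimizing $D_\xi[\phi_f]$ over feasible $f$ to within $1/(4q_0\sqrt T)$. Theorem 5.3 therefore holds for linear optimizing search problems, with the feasible set as the input of the formula.

An answer of $\mathrm{STAT}(1/m)$ is a valid answer of the oracle $\mathrm{VSTAT}(m)$ of [FGR+17]. Also, $\mathrm{VSTAT}(O(\tau^{-2}))$ simulates $\mathrm{STAT}(\tau)$. So the easy problems stay easy with $\mathrm{VSTAT}(O(\tau^{-2}))$, and the hard problems stay hard with $\mathrm{VSTAT}(m)$ for every $m=\mathrm{poly}(1/\tau)$.

### 6.2 Computing SQ complexity

A *succinct instance* gives $|X|$, $q$ and $1/\tau$ in unary, together with two circuits. The first maps the name of a distribution in $\mathcal D$ to its rational probability vector. The second computes the table of $\mathcal Z$.

**Theorem 6.1.** *For succinct instances:*

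1. *For some constant $C$, distinguishing $\mathrm{RQC}(\mathcal Z,\tau,2/3)\le q$ from $\mathrm{RQC}(\mathcal Z,\tau/4,1/3)>Cq\tau^{-2}\log^2(2|X|/\tau)$ is in promise-$\Pi_3^p$.*
2. *For all constants $0<\alpha<1$ and $c\ge1$, distinguishing $\mathrm{QC}(\mathcal Z,\tau)\le\tau^{-\alpha}$ from $\mathrm{RQC}(\mathcal Z,\tau^c,1/3)\ge\tau^{-2+\alpha}$ is PSPACE-hard under randomized polynomial-time reductions. This holds even when $|X|\le\tau^{-2}$.*

*Proof.* The formula in Theorem 3.3 has the form $\forall\exists\forall$, and its predicate is computable in polynomial time. This gives part 1.

For part 2 we use the protocol of Shamir and Shen [Sha92, She92] for a quantified Boolean formula of size $m$, over the field with $2^\kappa$ elements. It has $\mathrm{poly}(m)$ rounds. In each, the prover sends a univariate polynomial of degree $\mathrm{poly}(m)$ and the verifier replies with a field element. The honest prover keeps a true claim true for every reply. From a false claim, any message that passes the verifier's check leads to a false claim for all but $\mathrm{poly}(m)$ replies. The final claim is checked in polynomial time.

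Send each polynomial one coefficient at a time, and ignore the intermediate replies. This gives an $(r,2^\kappa,2^\kappa)$-game with $r=\mathrm{poly}(m)$ and efficiently computable labels. The labeling is winning for true formulas and $(\mathrm{poly}(m)/2^\kappa)$-losing for false ones.

Apply Lemma 5.4 with $1/\tau$ a sufficiently large polynomial in $m$ and a sufficiently large $\kappa=O(\log m)$. There are polynomially many keys, so the reduction can sample all the sets $\Gamma(u)$. They satisfy (a) and (b) except with probability $2^{1-\kappa}$. Both circuits can then be built in polynomial time. ∎

## 7 Conclusions

The overhead in Feldman's characterization is forced by its bounded number of quantifier blocks. For deterministic algorithms, additional blocks reduce the overhead in exact proportion to their number.

Two questions remain. For randomized algorithms, we have a nearly matching upper bound only when the number of blocks is at most polylogarithmic; we do not know a randomized analogue of Theorem 3.2. Also, our lower bounds concern general search and linear optimization. They leave open whether PAC learning, or problems with only two solutions, admit sharper characterizations.

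## A Proof of Lemma 5.2

For a uniform vector $\chi\in\{\pm1\}^I$, let $g_S=\prod_{i\in S}(1+\gamma\chi_i)$. Then $\mathbf E[g_S]=1$ and $\mathbf E[g_S^2]\le V:=e^{\gamma^2T}$. Also $\mathbf E[g_S\chi_i]=\gamma$ for $i\in S$, and $\mathbf E[g_S\chi_J]=0$ for nonempty $J$ disjoint from $S$.

Put $\zeta=\eta/10$, $K=V/\zeta$ and $\bar g_S=\min\{g_S,K\}$. Then $\mathbf E|g_S-\bar g_S|\le V/K=\zeta$. It follows that
$$e_{S,i}=\big|\bar g_{S\cup\{i\}}-(1+\gamma\chi_i)\bar g_S\big|$$
has expectation at most $3\zeta$ for $|S|<T$ and $i\notin S$.

Assign an independent uniform vector $\chi(x)$ to each $x\in[n]$. Consider the functions $\bar g_S\chi_J$ with $|J|\le4$, the functions $e_{S,i}$, and the functions $\bar g_S^2$. There are at most $3(|I|+1)^{T+4}$ of them, each bounded by $K^2$ in absolute value. By Hoeffding's inequality and the assumption on $n$, some choice of the vectors makes all their averages over $[n]$ lie within $\zeta$ of their expectations. Fix such a choice.

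Let $D_S$ be proportional to $\bar g_S$. The average of $\bar g_S$ is within $2\zeta$ of 1. So for every function $\phi$, the value $D_S[\phi]$ is within $2\zeta\|\phi\|_\infty$ of the average of $\bar g_S\phi$.

Properties 1 and 2 follow with error at most $4\zeta$. For property 3, the two normalizations contribute $2\zeta$ and $4\zeta$, and the average of $e_{S,i}$ contributes at most $4\zeta$. The total is $10\zeta=\eta$. Finally, by Jensen's inequality, the KL-divergence of $D_S$ from the uniform distribution is at most
$$\ln\frac{V+\zeta}{(1-2\zeta)^2}\le\gamma^2T+\eta. \qquad ∎$$
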